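# On the number of variables needed to branch in an aggregated Dantzig-Wolfe master

Claude

*Autonomous unpublished manuscript*

**Subject Category**

Integer Programming Theory: Branch-and-Price, Extended Formulations, Lower Bounds. Application: Cutting Stock.

## Abstract

When an integer program has identical subsystems, branch-and-price enforces integrality through *branching variables*: linear forms, with integer coefficients, in the variables of the aggregated master. For the cutting stock problem with $d$ item types and roll width $W$, the at most $dW$ arc flows of the knapsack network always suffice. We prove that this pseudo-polynomial number is essentially optimal in the worst case. For every $\varepsilon>0$ and all large $T$, there is an instance with $W\le T$ and $d\le T^{\varepsilon}$ whose integrality gap is at least one roll, and whose linear programming bound is not improved by the integrality of any $T^{1-\varepsilon}$ branching variables. A second family, with binary encoding length polynomial in $d$, has the same property for $2^{\Omega(d)}$ variables. The variables may depend on the demands and may be arbitrarily hard to price, and no complexity assumption is used. The bounds carry over to the size of branch-and-price trees that use such variables for branching and for split cuts. They also bound the dimension of subproblem reformulations with the integer decomposition property. Finally, for general integer programs with identical subsystems, a number of variables exponential in a power of the encoding length can be necessary even when the subproblem is a linear program over an integral simplex.

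## Introduction

The cutting stock problem is the standard example of Dantzig-Wolfe decomposition with identical subsystems. An instance consists of a roll width $W$, positive integer widths $w_1,\dots,w_d\le W$, and demands $b\in\mathbb N^d$, all encoded in binary. Let $Q=\{q\in\mathbb N^d: w\,q\le W\}$ be the set of cutting patterns. The master of Gilmore and Gomory (1961) is

$$
[M]\qquad Z_{IP}=\min\Big\{\sum_{q\in Q}\lambda_q:\ \sum_{q\in Q}q\,\lambda_q\ge b,\ \lambda\in\mathbb N^{Q}\Big\}. \tag{1}
$$

We write $Z_{LP}$ for the value of its linear programming (LP) relaxation. The master does not distinguish between rolls. This removes their symmetry, but it also removes the original variables on which one would normally branch.

Vanderbeck (2000) develops a branching framework for this situation. As he explains in his closing section, all of its rules amount to requiring that some quantity

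$$
\sum_{q\in Q}\gamma(q)\,\lambda_q \tag{2}
$$

be integer, and he suggests allowing coefficients other than 0 and 1. We call (2) a *branching variable* whenever the coefficients $\gamma(q)$ are integers.

His paper contains two schemes that affect only the costs of the subproblem. Branching on single binary digits of the patterns (Rule C) uses few variables, but can fail to reach the integer optimum. Branching on arc flows (his Proposition 6, and Valério de Carvalho 1999) always reaches it, but draws on a pseudo-polynomial number of variables. One would like to have both advantages, by means of a reformulation of the subproblem with few integer variables whose aggregated values are enough for branching.

We show that this is impossible, even if the tractability of the subproblem is disregarded. Let $\beta$ be the least number of branching variables whose integrality yields a bound that rounds up to $Z_{IP}$. The results are summarized below, with $K=Z_{IP}$ the number of rolls.

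| parameter | $\beta$ is always at most | $\beta$ can exceed | on instances with |
|---|---|---|---|
| roll width | $dW$ | $T^{1-\varepsilon}$ | $W\le T$, $d\le T^\varepsilon$ |
| number of rolls | $O(Kd\log (W+1))$ | $T^{1-\varepsilon}$ | $K,W\le T$, $d\le T^\varepsilon$ |
| item types | $(d+1)d^d$ | $2^{\Omega(d)}$ | encoding length $d^{O(1)}$ |

The first upper bound is the arc flow model, and the third comes from Koana and Kumabe (2026). The lower bounds are our main contribution. They show that reductions of the arc flow model, such as that of Delorme and Iori (2020), cannot lower the exponent of $W$ in the worst case, as long as the integer variables are of the form (2) and the dependence on $d$ stays polynomial.

Later work on branching has mostly addressed compatibility with pricing. Villeneuve *et al* (2005) recover original variables by disaggregation. Vanderbeck (2011) selects branching variables adaptively, so that pricing only involves changes of bounds. Yamín *et al* (2026) compare the master with arc flow models.

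The number $\beta$ is related to the mixed integer reformulations of Bader *et al* (2018) and to the integrality number of Paat *et al* (2022). These must describe the whole integer hull, whereas $\beta$ concerns one optimal value. Cevallos *et al* (2018) and Schade *et al* (2023) bound the number of integer variables in formulations with a limited number of constraints. Their bounds are at most linear in the dimension of the problem. Dey *et al* (2023) and Gläser and Pfetsch (2024) bound the number of nodes of trees with general disjunctions, on other problems. Here we count linearly independent disjunctions, however often each is used.

A bound exponential in $d$ for reformulations with the integer decomposition property can also be extracted from the instances of Jansen *et al* (2025), whose optimal solutions use exponentially many patterns, by means of the integer Carathéodory bound of Sebő (1990). However, by Eisenbrand and Shmonin (2006), a support argument of this kind never gives more than a polynomial in the encoding length.

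The proofs rest on a difference between real and modular polynomials. A real polynomial of low degree can confine a solution to the 0-1 vectors whose distance from a center is a multiple of a prime $p$. A rank argument modulo $p$ then shows that, given few branching variables, some center can receive weight $1/p$ while all of them stay integer. The modular polynomial is that of Frankl and Wilson (1981), and the tensor product argument follows Haemers (1979) and Alon (1998). The closest use of these tools that we know is by Kwan *et al* (2022), who use a low-rank matrix vanishing on multiples of a modulus to separate rank from nonnegative rank.

The paper has three parts. Section 1 defines $\beta$, relates it to trees and reformulations, and proves the upper bounds. Section 2 proves the two lower bounds for the cutting stock problem. Section 3 shows that, for general integer programs with identical subsystems, the difficulty persists when the subproblem has the integrality property. We close with remarks on the scope of the results. Logarithms are in base 2.

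## 1 Branching Variables

A map $\gamma:Q\to\mathbb Z^r$ defines $r$ branching variables. The best bound that can be reached by branching on them is

$$
Z(\gamma)=\min\Big\{\sum_{q\in Q}\lambda_q:\ \sum_{q\in Q}q\,\lambda_q\ge b,\ \ \sum_{q\in Q}\gamma(q)\lambda_q\in\mathbb Z^r,\ \ \lambda\in\mathbb R_+^Q\Big\}. \tag{3}
$$

Clearly $Z_{LP}\le Z(\gamma)\le Z_{IP}$. The *branching number* $\beta$ of an instance is the least $r$ for which some $\gamma:Q\to\mathbb Z^r$ gives $Z(\gamma)>Z_{IP}-1$.

**Trees and reformulations**

By a *tree* we mean a branch-and-bound tree whose root carries the master LP, and in which two operations are allowed.

- One may branch on a disjunction $s\le\alpha$ or $s\ge\alpha+1$, where $s$ is a branching variable and $\alpha\in\mathbb Z$.
- One may add a split cut, that is, an inequality valid for both sides of such a disjunction applied to the current LP.

Split cuts include Chvátal-Gomory cuts, and they may be iterated. The tree is *complete* if the LP of every leaf is infeasible or has value greater than $Z_{IP}-1$.

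A finite set $Y\subseteq\mathbb Z^r$ has the *integer decomposition property* if, for every positive integer $k$, each integer point of $k\cdot conv(Y)$ is a sum of $k$ points of $Y$. The source-sink paths of an acyclic network are an example.

**Proposition 1**

*(i) The branching variables used in a complete tree, for branching or for cuts, span a space of dimension at least $\beta$.*

*(ii) If $Q$ is an affine image of a set $Y\subseteq\mathbb Z^r$ with the integer decomposition property, then $r\ge\beta-1$.*

**Proof**

(i) Let $\gamma$ be a basis of the lattice generated by the coefficient vectors of the variables used. An optimal solution of (3) gives an integer value to each of these variables. It therefore survives every cut and one side of every branching, and is feasible at some leaf. Hence $Z(\gamma)>Z_{IP}-1$.

(ii) Choose a preimage $y(q)\in Y$ of each pattern, and let $\gamma(q)=(1,y(q))$. If $\lambda$ is feasible in (3) with cost $k$, then $\sum_q y(q)\lambda_q$ is a sum of $k$ points of $Y$. Their images form an integer solution of cost $k$. Hence $Z(\gamma)=Z_{IP}$. ∎

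**Upper bounds**

Parts (i) and (iii) of the next proposition are known, as noted in the introduction. Part (ii) uses the unique neighbor argument familiar from expander codes (Sipser and Spielman 1996).

**Proposition 2**

*Let $K=Z_{IP}\ge1$. There is a map $\gamma:Q\to\mathbb Z^r$ with $Z(\gamma)=Z_{IP}$ for each of the following bounds:*

*(i) $r\le dW$;*

*(ii) $r\le16(2K+1)(\lceil\log|Q|\rceil+2)=O(Kd\log(W+1))$;*

*(iii) $r\le(d+1)d^d$.*

**Proof**

(i) Take nodes $0,\dots,W$ and an arc $(c,c+w_i)$ for each $i$ and each $c\le W-w_i$. Represent each pattern by a path from node 0, and let $\gamma(q)$ be its arc incidence vector. An integer aggregated flow decomposes into at most $\sum_q\lambda_q$ paths from node 0, each of which is a pattern.

(ii) Let $L=\lceil\log|Q|\rceil+2$, and draw independent uniformly random maps $h_1,\dots,h_L$ from $Q$ to a set of size $16(2K+1)$. Consider $F\subseteq Q$ with $1\le|F|\le2K+1$, and reveal the values $h_l(q)$, $q\in F$, one at a time. Each repeats an earlier value of the same map with conditional probability at most $1/16$. So at least half of them are repeats with probability at most $2^{L|F|}16^{-L|F|/2}=2^{-L|F|}$. Since $\sum_{f\ge1}|Q|^f2^{-Lf}<1$, the maps can be chosen so that

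$$
\sum_{l=1}^L|h_l(F)|>L|F|/2\qquad\text{whenever }1\le|F|\le2K+1. \tag{4}
$$

Let $\gamma$ consist of the indicator functions of the fibers of these maps. Let $\lambda$ be optimal in (3), and let $F$ index its fractional components. A fiber that meets $F$ has weight at least one, so $|h_l(F)|\le K$ for all $l$. By (4), $F$ has no subset of size $2K+1$. A fiber that meets $F$ also contains at least two elements of $F$, so $|h_l(F)|\le|F|/2$. By (4) again, $F$ is empty.

(iii) Partition $Q$ according to the residue of $q$ modulo $d$. The convex hull of a class is an integer translate of $dP$, for a polytope $P\subseteq\mathbb R^d$ with integer vertices. The integer points of such a dilate have the integer decomposition property (Bruns *et al* 1997), and here they are all patterns. It thus suffices to require, for each class, the integrality of $\sum(1,q)\lambda_q$ over that class. ∎

## 2 Lower Bounds for the Cutting Stock Problem

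We say that an instance *resists $r$ variables* if

$$
Z(\gamma)=Z_{LP}\le Z_{IP}-1
$$

for every integer map $\gamma$ with at most $r$ components. This implies $\beta>r$, so that Proposition 1 applies.

**Theorem 3**

*For every $\varepsilon\in(0,1)$ and every sufficiently large $T$, there is an instance with $W\le T$, $Z_{IP}\le T$ and $d\le T^\varepsilon$ that resists $T^{1-\varepsilon}$ variables.*

**Theorem 4**

*There is a constant $c>0$ such that, for every sufficiently large $d$, some instance with at most $d$ item types and encoding length $d^{O(1)}$ resists $2^{cd}$ variables.*

Both proofs use the same two lemmas. The first supplies a family of equations that few integrality conditions cannot all refute. The second converts an abstract packing problem into item widths.

### 2.1 A family of equations with no integer solution

Let $p$ be a prime, $n\ge p$ an integer, and $k=\lfloor n/p\rfloor$. Define

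$$
\Delta=(k!\,p^k)^2,\qquad g(\delta)=(1+\Delta\delta)\prod_{j=1}^k(\delta-jp)^2,\qquad V=\sum_{i=0}^{p-1}\binom ni .
$$

The polynomial $g$ has degree $2k+1$. It satisfies $g(0)=\Delta$, vanishes at $p,2p,\dots,kp$, and exceeds $\Delta$ at every other positive integer.

Write $|x-a|$ for the Hamming distance. For a *center* $a\in\{0,1\}^n$, consider the following equation in variables $\mu_x\ge0$:

$$
\sum_{x\in\{0,1\}^n}g(|x-a|)\,\mu_x=\Delta/p. \tag{5}
$$

The right-hand side is a positive integer smaller than every nonzero coefficient. Hence (5) has no solution in nonnegative integers, whatever the center.

**Lemma 5**

*Let $\psi:\{0,1\}^n\to\mathbb Z^{r'}$, where $r'<2^n/V$. Then there are a center $a$ and a solution $\mu$ of (5) such that $0\le\mu_x<1$ for all $x$ and $\sum_x\psi(x)\mu_x\in\mathbb Z^{r'}$.*

**Proof**

We work over the field $\mathbb F_p$. Let $\phi(x)\in\mathbb F_p^V$ list the values at $x$ of the multilinear monomials of degree less than $p$. The $2^n$ vectors $\psi(x)\otimes\phi(x)$ lie in a space of dimension $r'V<2^n$. So there is a relation

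$$
\sum_x c_x\,\psi(x)\otimes\phi(x)=0
$$

in which $c_a=1$ for some $a$. We take this $a$ as the center.

On $\{0,1\}^n$ the distance $|x-a|$ is an affine function of $x$. Therefore $h(x)=1-|x-a|^{p-1}$ is a linear combination of the components of $\phi(x)$, and

$$
\sum_x c_x\,h(x)\,\psi(x)=0 .
$$

Let $\omega_x\in\{0,\dots,p-1\}$ represent $c_xh(x)$, and put $\mu_x=\omega_x/p$. The last identity says that $\sum_x\psi(x)\mu_x$ is an integer vector.

By Fermat's little theorem, $\mu_x=0$ unless $p$ divides $|x-a|$. Thus only $x=a$ contributes to the left-hand side of (5). Since $\mu_a=1/p$, equation (5) holds. ∎

We shall estimate $V$ by the standard bound $\sum_{i\le\alpha n}\binom ni\le2^{H(\alpha)n}$ for $\alpha\le1/2$, where $H$ is the binary entropy function.

### 2.2 From packing systems to item widths

A *packing system* consists of piece types and roll classes.

- Piece type $i$ has a *label* $c_i\in\mathbb Z^L$ and an integer *supply* $b_i$.
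- Class $h$ has a number of rolls $N_h\ge1$, a *size* $s_h\ge1$, and a *target* $z_h\in\mathbb Z^L$.

A *filling* of class $h$ is a multiset of $s_h$ pieces whose labels sum to $z_h$. Fillings of different classes are regarded as distinct. A *fractional packing* assigns nonnegative multiplicities to the fillings, so that those of class $h$ have total multiplicity $N_h$ and piece type $i$ is used exactly $b_i$ times. It is an *integer packing* if all multiplicities are integers.

The system *resists $r$ variables* if it has no integer packing and, for every integer map $\gamma$ on the fillings with at most $r$ components, some fractional packing $\lambda$ makes $\sum_q\gamma(q)\lambda_q$ an integer vector. In particular a fractional packing then exists, and the supplies are nonnegative.

**Lemma 6**

*Suppose that a packing system resists $r$ variables. Let $s=\max_h s_h$, and let the integer $C_l\ge1$ bound the absolute value of coordinate $l$ of the labels. Then there is a cutting stock instance that resists $r$ variables, has one item type for each piece type and each class, with demands $b_i$ and $N_h$, and satisfies*

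$$
Z_{LP}=\sum_hN_h,\qquad W=(4s+2)\prod_{l=1}^L(2sC_l+1).
$$

**Proof**

Let $R_l=2sC_l+1$, $R=\prod_lR_l$, and $\rho(c)=\sum_l c_l\prod_{j<l}R_j$. On the integer box $|c_l|\le sC_l$, the linear map $\rho$ is injective and satisfies $|\rho|<R/2$. This box contains every sum of at most $s$ labels. It contains every target, because every class has a filling. It also contains $sc_i$, so $|\rho(c_i)|<R/(2s)$.

Give piece type $i$ the width $2R+\rho(c_i)$. For class $h$, create a *head* item of width $W-2s_hR-\rho(z_h)$, which exceeds $W/2$.

A multiset of $j\le s$ pieces has width within less than $R/2$ of $2jR$. A multiset of more than $s$ pieces has width above $(2s+1)R$. So a multiset of pieces that exactly fills the room left by head $h$ has $s_h$ members, and by injectivity its labels sum to $z_h$. Conversely, every filling of class $h$ fills that room. We may therefore identify the fillings with the waste-free patterns that contain a head.

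Let $N=\sum_hN_h$. A fractional packing is a master solution of cost $N$ with no waste and no over-production. Hence the total width demanded is $NW$, and $Z_{LP}=N$. By assumption, $Z(\gamma)=N$ for every $\gamma$ with at most $r$ components.

An integer solution of cost $N$ would also have no waste and no over-production. As there are $N$ heads and no two share a roll, each roll would contain exactly one. The solution would thus be an integer packing. Therefore $Z_{IP}\ge N+1$. ∎

### 2.3 Instances with a narrow roll

**Proof of Theorem 3**

We write an integer program that selects a center and imposes (5), and we turn it into a packing system. The main concern is to keep $\log W$ close to $n$.

**Parameters**

Fix an integer $\kappa\ge5$ with $H(2/\kappa)\le\varepsilon/4$. Put $D=2\kappa+1$ and fix an integer $t\ge200D/\varepsilon$. Implicit constants in this proof may depend on $\varepsilon$.

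Let $n=tm$ be the largest multiple of $t$ not exceeding $(1-\varepsilon/2)\log T$. By Bertrand's postulate there is a prime $p$ with $n/\kappa<p\le2n/\kappa$. Then $g$ has degree at most $D$, its coefficients are $n^{O(1)}$ in absolute value, and $V\le2^{\varepsilon n/4}$.

Divide the $n$ coordinates into $t$ blocks of length $m$. Let $\mathcal S$ be the family of all sets of $D$ blocks, and let $J=|\mathcal S|\ge5$. Write $x_S$ for the restriction of $x$ to the blocks of $S$.

The distance $|x-a|$ is the sum of $t$ block distances. Expand $g$ into monomials in these block distances, and assign each monomial to a set $S$ containing the blocks that it involves. This gives

$$
g(|x-a|)=\sum_{S\in\mathcal S}g_S(x_S,a_S),
$$

where the functions $g_S$ take integer values of absolute value $n^{O(1)}$.

**Selecting the center**

Consider the following system in nonnegative variables $\mu,u,y,y'$. Here $\sigma$ and $\tau$ range over the 0-1 assignments to the coordinates of $S$.

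$$
\sum_{x:\,x_S=\sigma}\mu_x-\sum_\tau u_{S\sigma\tau}=0\qquad\text{for all }S,\sigma, \tag{6}
$$

$$
y_{l0}+y_{l1}=1,\qquad \sum_{S,\sigma,\tau:\ \tau_l=j}u_{S\sigma\tau}+y'_{lj}=J2^n\,y_{lj}\qquad(1\le l\le n,\ j\in\{0,1\}), \tag{7}
$$

$$
\sum_{S,\sigma,\tau}g_S(\sigma,\tau)\,u_{S\sigma\tau}=\Delta/p . \tag{8}
$$

The sum in (7) is restricted to sets $S$ that cover coordinate $l$. We call (6) the *marginal equation* $(S,\sigma)$, and its first sum a *marginal* of $\mu$. Variables other than $\mu$ are *auxiliary*.

The system has no integer solution. Indeed, given one, put $a_l=y_{l1}$. By (7), $u_{S\sigma\tau}=0$ unless $\tau=a_S$. Then (6) and (8) give (5), which is impossible.

Call $\mu$ *admissible* if its entries lie in $[0,1]$, its marginals are integers, and it solves (5) for some center $a$. Such a vector extends to a solution of (6)–(8) with integer auxiliary variables. To see this, let $y$ encode $a$, let $u_{S\sigma a_S}$ be the marginal $(S,\sigma)$, and set the other $u$ to zero. There is a fixed integer $U\ge2^n$, with $U\le2^nn^{O(1)}$, that bounds the absolute value of every term of every equation in these extensions.

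**A sparse form of the system**

We transform the system in three steps.

First, for each nonzero coefficient $c$ of an auxiliary variable $v$, introduce new variables $v^0,\dots,v^{\lfloor\log|c|\rfloor}$ with equations $v^{j+1}=2v^j$. Replace the term $cv$ by plus or minus the sum of the $v^j$ indicated by the binary digits of $|c|$. Link the variables $v^0$ that stem from the same $v$ by a chain of equalities, and discard $v$. The absolute values of the coefficients of any auxiliary variable now sum to at most 5.

Second, give each auxiliary variable $v$ a complement $\bar v$, with the equation $v+\bar v=U$. Substitute $U-\bar v$ for $v$ wherever $v$ has a negative coefficient. Add one more auxiliary variable $v_0$, with the equation $\sum_x\mu_x+v_0=U$. Call the equations added in this step *primary*, and the others *secondary*.

Third, add a redundant secondary equation $e_*$, equal to $J$ times the sum of the primary equations minus the sum of the previous secondary equations. Its coefficients are nonnegative since $J\ge5$. They vanish on $\mu$, since $\mu_x$ occurs in exactly $J$ marginal equations.

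All coefficients are now nonnegative integers. Define the *column* of a variable as the multiset of equations in which it occurs, with its coefficients as multiplicities. The new system has the following properties.

(a) Every column consists of one primary equation and $J$ secondary equations.

(b) The secondary equations in the column of $\mu_x$ are the marginal equations $(S,x_S)$, $S\in\mathcal S$.

(c) The column of an auxiliary variable has at most one marginal equation, and at most six members other than $e_*$.

(d) There is no nonnegative integer solution. Every admissible $\mu$ extends to a solution with auxiliary variables in $\{0,\dots,U\}$.

(e) The numbers of equations and of auxiliary variables are at most some $E\le4^{Dm}n^{O(1)}$.

**Encoding the columns**

We give each equation an integer vector, its *code*, so that columns can be recognized by their code sums. To check economically that many copies of a block agree, we use the convexity idea of Behrend (1946), as Abboud *et al* (2022) do for subset sum.

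Let $m'=\lceil\sqrt m\rceil$. Cut a 0-1 vector of length $m$ into $m'$ segments of at most $m'$ bits, and read them as a vector $\xi\in\{0,\dots,2^{m'}-1\}^{m'}$. Let $\theta$ map the 0-1 vector to $(\xi,\|\xi\|^2)$. This map is injective. By strict convexity of $\|\cdot\|^2$, a value of $\theta$ is an average of values of $\theta$ only if they all coincide with it.

The code has three groups of coordinates. Entries that are not specified are zero.

1. For each $S\in\mathcal S$, one coordinate equals 1 on the marginal equations $(S,\sigma)$.
2. Number the equations other than the marginal equations and $e_*$ by $\nu=1,2,\dots$. Seven coordinates equal $(1,\nu,\dots,\nu^6)$ on equation number $\nu$.
3. Each block $i$ belongs to $J'=\binom{t-1}{D-1}\ge2$ sets of $\mathcal S$. Choose one of them, $S_i$. Block $i$ receives $m'+1$ coordinates. On a marginal equation $(S,\sigma)$ with $i\in S$, they equal $\theta(\sigma_i)$ if $S\ne S_i$, and $-(J'-1)\theta(\sigma_i)$ if $S=S_i$. Here $\sigma_i$ is the restriction of $\sigma$ to block $i$.

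The columns of all the variables $\mu_x$ have the same code sum, which vanishes on group 3.

Now let a multiset of $J+1$ equations have the same code sum as a given column. By group 2 it has as many numbered equations as the column, hence at most six. Their first six power sums agree with those of the column, so by Newton's identities they are the same equations. Group 1 determines the number of marginal equations for each $S$. The remaining members are copies of $e_*$.

If the column belongs to an auxiliary variable, there is at most one marginal equation $(S,\sigma)$, and group 3 determines $\sigma$. So the multiset is that column.

If the column belongs to some $\mu_x$, there is one marginal equation $(S,\sigma^S)$ for each $S$. Group 3 says that $\theta(\sigma_i^{S_i})$ is the average of the $\theta(\sigma^S_i)$ over the other sets $S$ containing block $i$. Hence the assignments $\sigma^S$ agree on every block, and the multiset is the column of some $\mu_{x'}$.

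**The packing system**

We use two piece types per equation, like the actual and dummy items in the reduction to 4-partition of Garey and Johnson (1979). Equation $e$ has piece types $e^1$ and $e^0$. Both are labeled by the code of $e$, followed by one more coordinate. This coordinate is 0 for $e^0$. For $e^1$, it is 1 if $e$ is secondary and $-J$ if $e$ is primary.

The variables $\mu_x$ share one class with $2^n$ rolls. Each auxiliary variable has its own class with $U$ rolls. Every class has size $J+1$, and its target is the code sum of the corresponding column, followed by 0.

By the previous step, the equations of a filling form a column of its class. By (a), the last coordinate vanishes only if all superscripts are 1 or all are 0. Thus each variable has exactly two fillings, which we call *on* and *off* respectively, and there are no other fillings.

The supply of $e^1$ is the right-hand side of $e$. The supply of $e^0$ is the left-hand side of $e$, evaluated with all $\mu_x$ equal to 1 and all auxiliary variables equal to $U$, minus the right-hand side.

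In an integer packing, the multiplicities of the on fillings would solve the system. By (d), there is no integer packing. On the other hand, an admissible $\mu$ and its extension give a fractional packing. The on and off fillings of $\mu_x$ receive multiplicities $\mu_x$ and $1-\mu_x$. Those of an auxiliary variable $v$ receive the integers $v$ and $U-v$.

Let $\gamma$ be an integer map on the fillings with $r\le T^{1-\varepsilon}$ components. Let $\psi(x)$ consist of $\gamma(\mathrm{on}_x)-\gamma(\mathrm{off}_x)$ and of the $J2^{Dm}$ indicators of the events $x_S=\sigma$. For large $T$,

$$
r+J2^{Dm}\le T^{1-\varepsilon}+JT^{\varepsilon/200}<2^{(1-\varepsilon/4)n}\le2^n/V,
$$

because $(1-\varepsilon/4)n\ge(1-3\varepsilon/4)\log T-O(1)$. Lemma 5 therefore provides an admissible $\mu$ for which $\sum_x\psi(x)\mu_x$ is integer. In the resulting fractional packing, $\sum_q\gamma(q)\lambda_q$ differs from $\sum_x(\gamma(\mathrm{on}_x)-\gamma(\mathrm{off}_x))\mu_x$ by an integer vector, and so is integer. Hence the packing system resists $T^{1-\varepsilon}$ variables.

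**Size of the instance**

Apply Lemma 6 with $s=J+1=O(1)$. Group 1 and the last coordinate contribute $O(1)$ to $\log W$. Group 2 contributes at most $21\log E+O(1)$. In group 3, each block has $m'$ coordinates bounded by $J2^{m'}$ and one bounded by $Jm'4^{m'}$, so it contributes at most $m+O(\sqrt m)$. Since $Dm\le\varepsilon n/200$,

$$
\log W\le n+42Dm+O(\sqrt n)\le(1+0.21\varepsilon)n+O(\sqrt n).
$$

Moreover,

$$
d\le3E+1\le2^{\varepsilon n/100}n^{O(1)},\qquad Z_{LP}\le2^n+EU\le2^{(1+\varepsilon/100)n}n^{O(1)}.
$$

Rounding up a basic optimal solution shows that $Z_{IP}\le Z_{LP}+d$. As $n\le(1-\varepsilon/2)\log T$, we obtain $W\le T$, $Z_{IP}\le T$ and $d\le T^\varepsilon$ for large $T$. ∎

### 2.4 Instances with few item types

**Proof of Theorem 4**

This time all the information needed to test (5) is stored in the digits of one number, and a single roll performs the test.

Let $p$ be a large prime and $n=3p-1$. Then $k=2$ and $V\le2^{H(1/3)n}\le2^{0.92n}$. The polynomial $g$ is a product of five linear factors. With the convention $x_0=1$, we can write

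$$
g(|x-a|)=\prod_{j=1}^5\ \sum_{l=0}^n\alpha_{jl}(a)\,x_l ,
$$

where each $\alpha_{jl}$ is affine in $a$, with integer coefficients of absolute value $n^{O(1)}$.

**Reading (5) from one number**

For $\mathbf l\in\{0,\dots,n\}^5$, put

$$
x_{\mathbf l}=\prod_jx_{l_j},\qquad\alpha_{\mathbf l}(a)=\prod_j\alpha_{jl_j}(a),\qquad\iota(\mathbf l)=\sum_jl_j(n+1)^{j-1}.
$$

The map $\iota$ is a bijection onto $\{0,\dots,I\}$, where $I=(n+1)^5-1$. Let $B=4^n$ and define, by Kronecker substitution,

$$
F(x)=\prod_{j=1}^5\sum_{l=0}^nx_lB^{\,l(n+1)^{j-1}}=\sum_{\mathbf l}x_{\mathbf l}B^{\iota(\mathbf l)},
$$

$$
G(a)=\prod_{j=1}^5\sum_{l=0}^n\alpha_{jl}(a)B^{(n-l)(n+1)^{j-1}}=\sum_{\mathbf l}\alpha_{\mathbf l}(a)B^{I-\iota(\mathbf l)}.
$$

Let $\bar Y=2^nF(1,\dots,1)$. Call an integer $Y\in[0,\bar Y]$ *accepted* if there are $a\in\{0,1\}^n$ and integers $\eta,\eta'$ such that

$$
Y\,G(a)=\eta+(\Delta/p)B^I+\eta'B^{I+1},\qquad|\eta|<B^I/2. \tag{9}
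$$

Suppose that $\mu\ge0$ has total weight $2^n$ and that all its moments $\sum_xx_{\mathbf l}\mu_x$ are integers. We claim that $Y=\sum_xF(x)\mu_x$ is accepted if and only if $\mu$ solves (5) for some center.

Indeed, $Y$ is an integer in $[0,\bar Y]$. Multiplying the two expansions gives $YG(a)=\sum_{i=0}^{2I}c_iB^i$, with integers $c_i$ satisfying $|c_i|\le2^nn^{O(1)}<B/4$. The middle coefficient is

$$
c_I=\sum_{\mathbf l}\alpha_{\mathbf l}(a)\sum_xx_{\mathbf l}\mu_x=\sum_xg(|x-a|)\mu_x .
$$

Since $|\sum_{i<I}c_iB^i|<B^I/2$, reduction modulo $B^I$ shows that (9) forces $\eta=\sum_{i<I}c_iB^i$. So (9) is solvable for this $a$ exactly when $c_I\equiv\Delta/p\pmod B$. Both numbers are less than $B/4$ in absolute value, so this means $c_I=\Delta/p$. The claim follows.

**Two small integer programs**

The product $y'$ of a bit $z$ and an integer $y$ with $|y|\le C$ is defined by the linear constraints $|y'|\le Cz$ and $|y-y'|\le C(1-z)$. Multiplying a bounded integer by an affine function of $n$ bits therefore takes $O(n)$ variables and constraints. Five such multiplications compute $F(x)$, and five compute $YG(a)$.

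After adding slack variables and shifting signed variables, we obtain two systems $P_1$ and $P_2$ of $O(n)$ linear equations. They have disjoint sets of $O(n)$ variables, all ranging over $\{0,\dots,U\}$ for some $U\ge\bar Y$. All their data, including $U$, are integers with $n^{O(1)}$ bits. Each has a distinguished variable:

- in $P_1$, the possible values of $f_1$ are exactly the numbers $F(x)$, $x\in\{0,1\}^n$;
- in $P_2$, the possible values of $f_2$ are exactly the numbers $\bar Y-Y$ with $Y$ accepted.

**The packing system**

Introduce one more variable $f$ and the equation $f-f_1-f_2=0$. Each variable $v$ has two piece types, $v^+$ and $v^-$. The labels have one coordinate for each variable $v$, equal to 1 on $v^+$ and $v^-$ and to 0 elsewhere. They also have one coordinate for each equation. On $v^+$ it equals the coefficient of $v$ in that equation, and on $v^-$ it is 0.

Classes 1 and 2 have $N_1=2^n$ rolls and $N_2=1$ roll. The target of class $h\in\{1,2\}$ prescribes $U$ for $f$ and for each variable of $P_h$, the right-hand side for each equation of $P_h$, and 0 in all other coordinates. Its size is $U$ times the number of variables of $P_h$, plus $U$. If the number of pieces $v^+$ is read as the value of $v$, the fillings of class $h$ are precisely the solutions of $P_h$ with $f=f_h$.

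For a variable $v$ of $P_h$, both $v^+$ and $v^-$ have supply $N_hU$. The supply of $f^+$ is $\bar Y$, and that of $f^-$ is $(2^n+1)U-\bar Y$.

A third class, with one roll, takes what is left. Its size is the total supply minus $N_1s_1+N_2s_2$, which is positive. Its target is the sum of the labels of all supplied pieces minus $N_1z_1+N_2z_2$. This target is zero in the coordinate of the variable $f$, so its fillings contain neither $f^+$ nor $f^-$.

Suppose that there is an integer packing. Assign to each roll of class 1 a vector $x$ with $f=F(x)$, and let $\mu_x$ count the rolls assigned to $x$. The roll of class 2 contains all remaining pieces $f^+$, namely $\bar Y-\sum_xF(x)\mu_x$ of them. So $\sum_xF(x)\mu_x$ is accepted. By the claim, $\mu$ is a nonnegative integer solution of (5), a contradiction.

Now let $\gamma$ be an integer map on the fillings with $r\le2^{0.07n}$ components. For each $x$, fix a filling $q_x$ of class 1 with $f=F(x)$. Let $\psi(x)$ consist of $\gamma(q_x)$, the piece counts of $q_x$, and all the monomials $x_{\mathbf l}$, which include the constant 1. For large $n$ this makes fewer than $2^{0.08n}\le2^n/V$ components. Let $a$ and $\mu$ be given by Lemma 5.

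The total weight of $\mu$ is an integer less than $2^n$. Raise it to $2^n$ by increasing one $\mu_x$ with $|x-a|=p$. This preserves (5) and the integrality of $\sum_x\psi(x)\mu_x$. By the claim, $Y=\sum_xF(x)\mu_x$ is accepted.

Use each $q_x$ with multiplicity $\mu_x$, and use one filling of class 2 with $f=\bar Y-Y$. No supply is exceeded, and an integer number of pieces of each type remains. By the definition of class 3, these pieces form a filling of that class, which we use once. We obtain a fractional packing in which $\sum_q\gamma(q)\lambda_q$ is integer.

Thus the packing system resists $2^{0.07n}$ variables. It has $O(n)$ piece types and label coordinates, and all its numbers have $n^{O(1)}$ bits. Lemma 6 gives an instance with $O(n)$ item types and encoding length $n^{O(1)}$. Given a large $d$, Bertrand's postulate allows us to choose $p$ so that $n=\Theta(d)$ and there are at most $d$ item types. ∎

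## 3 Subproblems with the Integrality Property

The knapsack subproblem is itself hard, and one might suspect that this is the source of the lower bounds. We now show that an easy subproblem does not help. Consider the feasibility problem with $N$ identical subsystems

$$
[P]\qquad A\sum_{k=1}^Nx^k\ge b,\qquad x^1,\dots,x^N\in X,
$$

where $X$ is the set of integer points of a polytope. The input lists the subsystem once and gives $N$ in binary. The LP relaxation of the aggregated master is

$$
\sum_{x\in X}(Ax)\lambda_x\ge b,\qquad\sum_{x\in X}\lambda_x=N,\qquad\lambda\ge0. \tag{10}
$$

**Theorem 7**

*There are a constant $c>0$ and infeasible instances of $[P]$, of arbitrarily large encoding length $\ell$, with the following properties.*

*(i) $X$ is the set of integer points of an explicitly given simplex with integer vertices.*

*(ii) For every $\gamma:X\to\mathbb Z^r$ with $r\le2^{\ell^c}$, system (10) has a solution with $\sum_x\gamma(x)\lambda_x\in\mathbb Z^r$.*

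At the root, pricing for these instances consists of comparing the vertices of the simplex.

**Proof**

Take an instance from the proof of Theorem 4, and let $N=Z_{LP}$, which is an integer. We place its patterns among the integer points of a simplex.

Let $\Lambda=(N+1)\prod_iw_i$. Define $\alpha_0=\lfloor\Lambda/6\rfloor+1$ and $\alpha_{j+1}=\lfloor\alpha_j/3\rfloor+1$, stopping at the first term equal to 1. There are $O(\log\Lambda)$ terms. They satisfy $\alpha_j<3\alpha_{j+1}$, and their sum is at most $\Lambda/4+O(\log\Lambda)$. For large instances we can therefore form a list $\pi_1,\dots,\pi_L$ with sum $\Lambda-1$, consisting of three copies of each $\alpha_j$ and one further positive integer.

Consider the polytope of points $(h,q,u)\in\mathbb R\times\mathbb R^d\times\mathbb R^L$ such that

$$
q\ge0,\qquad w\,q\le hW,\qquad\Lambda u_j\le\pi_jh\quad(1\le j\le L),\qquad\sum_ju_j=h-1 .
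$$

The scaled slacks

$$
\frac{w_iq_i}{\Lambda W},\qquad\frac{hW-w\,q}{\Lambda W},\qquad\frac{\pi_jh}{\Lambda}-u_j \tag{11}
$$

sum to one and determine the point. They are the barycentric coordinates of a simplex with vertices

$$
\big(\Lambda,\ (\Lambda W/w_i)e^i,\ \pi\big),\qquad(\Lambda,0,\pi),\qquad(0,0,-e^j),
$$

where $e^i$ and $e^j$ are unit vectors. These vertices are integer. Let $X$ be the set of integer points of the simplex.

Every point of $X$ has $h\in\{0,1,\Lambda\}$. Indeed, suppose that $2\le h\le\Lambda-1$. Then $h\alpha_0/\Lambda>1/3$. Take the last $j$ with $h\alpha_j/\Lambda>1/3$. We have $h\alpha_j/\Lambda<1$, either because $\alpha_j=1$ or because $\alpha_j<3\alpha_{j+1}$. As $u$ is integer, the three nonnegative coordinates (11) associated with the copies of $\alpha_j$ each exceed $1/3$, which is impossible.

If $h=1$, then the integer vector $u$ is nonpositive and sums to zero. So the points of $X$ with $h=1$ are exactly the points $(1,q,0)$ with $q\in Q$.

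As linking constraints we take $\sum_kh^k=N$ and $\sum_kq^k\ge b$, where $b$ is the demand vector. In an integer solution, the number of points with $h=1$ is congruent to $N$ modulo $\Lambda$. As $N<\Lambda$, it equals $N$. This would give a cutting plan with $N$ rolls, so $[P]$ is infeasible.

Finally, restrict a given $\gamma$ to the points $(1,q,0)$. If its number of components is within the bound $2^{\Omega(d)}$ of Theorem 4, an optimal solution of (3) has cost $N$, and it is the solution required in (ii). Since $\log\Lambda=d^{O(1)}$, we have $\ell=d^{O(1)}$, and the theorem follows. ∎

## 4 Further Remarks

The fractional solutions of Section 2 use only waste-free patterns. Theorems 3 and 4 therefore remain valid if the master is restricted to maximal patterns.

Large demands are essential. By Proposition 2(ii), an instance whose optimal number of rolls is polynomial in its encoding length has a polynomial branching number. The random sets used there, however, do nothing to keep the subproblem tractable. Our instances are also highly structured, so the results are consistent with the observation of Vanderbeck (2000) that simple rules suffice on practical data.

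The bounds concern integer variables that are linear in the aggregated master variables. They do not exclude other compact formulations. Since some optimal solution uses polynomially many distinct patterns (Eisenbrand and Shmonin 2006), one can introduce variables for these patterns and for the binary digits of their multiplicities, at the price of giving up aggregation. Likewise, Proposition 1(i) counts the variables of a whole tree, not those of a single branch, and it does not cover dominance rules or arbitrary valid inequalities.

Three questions remain open. The worst-case branching number for $d$ item types lies between $2^{\Omega(d)}$ and $d^{O(d)}$, and we do not know its order. We do not know whether Theorem 3 holds with a number of item types polynomial in $\log T$. Finally, the proof of Theorem 7 relies on integer points that are not vertices. It would be of interest to decide whether a similar bound holds for a polynomially solvable subproblem with 0-1 solutions, such as matching.
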